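\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Successive subdivision past the first acceptance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The top-down testing procedure of Ehm, Kornmeier and Heinrich abandons a branch at the first acceptance. We determine what this costs in wavelet thresholding of a random signal of smoothness $s$, and how long a search must persist to avoid the cost. A rule that stops at the $k$-th acceptance controls the familywise error, and we find the exact order of its $L^p$ error. In quadratic loss, $k=1$ loses a power of the sample size $n$ precisely when $s>1/2$, whereas $k=2$ loses nothing. The exponents are optimal among all sequential procedures that spend about $k$ tests on an empty branch. In uniform loss the rule needs $k\approx 2\sqrt{\log_2 n}/(2s+1)$. Two applications are given.
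\end{abstract}

\section{Introduction}

A search that works its way down a tree of hypotheses has to give up on each branch at some point. This raises two questions:\\
Q1: How much signal is lost if a branch is given up at the {\em first} acceptance?\\
Q2: How many tests must be spent on an apparently empty branch to prevent that loss?

Stopping at the first acceptance defines the ``Conquer and Divide'' procedure [CaD], which Ehm, Kornmeier \& Heinrich (2009) developed from a proposal of Heinrich et al.~(2008). Its error of the first kind is well understood; see also Meinshausen (2008), Goeman \& Solari (2010) and Bowers et al.~(2026). Ehm et al.~suggest using CaD to threshold wavelet coefficients, in the spirit of Donoho \& Johnstone (1994) and Abramovich \& Benjamini (1995). They warn that a coarse coefficient may ``average out'' and end the search prematurely, and they mention changing the tests at low resolution as a remedy. To our knowledge the size of this effect has not been determined.

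Tree-structured estimators with known guarantees avoid the problem by using more information. They inspect the coefficients below a vertex before deciding on it (Donoho 1997, Autin 2008), or they use residual norms, either local (Binev \& DeVore 2004) or global (Miftachov \& Rei\ss\ 2025). For rules without such information there are negative results in the worst case. Blanchard et al.~(2018) give them for truncating a series, and Kim \& Ro\v ckov\'a (2023) for Bayesian CART with deep isolated signals. CaD, too, has no worst-case rate, since it will usually miss any signal whose root coefficient is zero. The substance of Q1 and Q2 therefore lies in signals whose coefficients are small only by accident, such as the paths of Gaussian processes.

This note answers both questions for such signals. Section 2 introduces a procedure CaD$_k$ that stops at the $k$-th acceptance and controls the familywise error. In Section 3 we find the exact order of its $L^p$ error for $2\le p\le\infty$. Apart from logarithms it is
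$$
\max\Big\{\,n^{-s/(2s+1)},\ \ n^{-(s+1/p)/(2s+1+2/k)}\Big\}.
$$
The first term is the usual rate and the second is the cost of stopping. A lean version of CaD$_k$ spends about $k$ tests on an empty branch. We show that no sequential procedure with that budget, top-down or not, has a better exponent. It follows that changing the low resolution tests does not repair CaD. Section 4 treats Gaussian processes and signals of varying regularity.

\section{The testing procedure}

Let $\cV$ be a tree with root $v_0$ in which each vertex $v$ has a finite, nonempty, ordered set $d(v)$ of children. (A finite tree can be prolonged by tests that never reject.) Write $|v|$ for the layer of $v$, with $|v_0|=0$, and $\cV(v)$ for the subtree formed by $v$ and all vertices below it. No vertex counts as its own ancestor. The {\em left chain} from $v$ is the path obtained by passing repeatedly to the first child.

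Following Ehm et al., let numbers $\alpha(v)\ge0$ with $\alpha(v_0)=\alpha$ obey the local Bonferroni condition

\medskip\noindent
(LB)\quad $\sum_{v'\in d(v)}\alpha(v')\le\alpha(v)$ for all $v\in\cV$.

\medskip\noindent
Fix an integer $k\ge1$. Each vertex carries a null-hypothesis $\cH(v)$ and a test of level $\alpha(v)/k$. A tested vertex is {\em terminal} if it is the $k$-th accepted vertex on its path from the root.

\medskip\noindent
[CaD$_k$] {\em Test the root, and test the children of every tested vertex that is not terminal. Report all rejections.}

\medskip\noindent
[Lean CaD$_k$] {\em Proceed likewise, except that at an accepted, non-terminal vertex $u$ only the first child is tested at once. The other children are tested if and when a rejection occurs on the left chain from $u$.}

\medskip\noindent
For $k=1$ both are CaD. Both have the following properties.
\begin{itemize}
\item[(a)] All ancestors of a tested vertex are tested, and at most $k-1$ of them are accepted.
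\item[(b)] If a tested vertex $u$ has an untested child, then $\cV(u)$ contains a terminal vertex at most $k-1$ layers below $u$.
\item[(c)] Whether $v$ is tested is determined by the outcomes at vertices other than $v$.
\end{itemize}
To see (b), note that either $u$ is terminal, or the left chain from $u$ reaches a terminal vertex through acceptances only.

\begin{proposition}\label{fwe}
Under {\em (LB)}, both versions of {\em CaD$_k$} have familywise error at most $\alpha$, whatever the dependence between the tests.
\end{proposition}

\pf Let $F_r$ be the set of vertices whose hypothesis is true and which have exactly $r-1$ ancestors with true hypotheses. No two elements of $F_r$ lie on one path. Hence $\sum_{v\in F_r}\alpha(v)\le\alpha$, as in Ehm et al.: in any finite subset, replacing the deepest vertices by their parents does not decrease the sum, and repeating this leads to $\{v_0\}$.

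If there is a false rejection, choose one, at $v$ say, with none above it. All ancestors of $v$ with true hypotheses were then accepted, so $v\in F_1\cup\dots\cup F_k$ by (a). The familywise error is thus at most $\sum_{r\le k}\sum_{v\in F_r}\alpha(v)/k\le\alpha$. \epf

\noindent{\bf Remarks.} For a single path this is the procedure of Hommel \& Kropf (2005). The divisor $k$ cannot be reduced in general: CaD$_k$ always tests the top $k$ layers, and the rejection events there may be disjoint. Probing along a chain resembles the ``twig'' moves of Kim \& Ro\v ckov\'a (2023). Asking for two small values before stopping is also a folk precaution in adaptive quadrature.

\section{The cost of stopping}

From now on $\cV$ is the binary tree of dyadic intervals $I_v\subset[0,1)$. Let $(\psi_v)$ be the Haar basis, or a periodized $C^1$ Daubechies basis, of the functions with integral zero. A signal $f=\sum w_v\psi_v$ is observed through
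$$
y_v=w_v+\eps z_v,\qquad \eps=n^{-1/2},
$$
with independent standard normal $z_v$. The hypothesis $\cH(v)$ is $w_v=0$, and $\alpha(v)=\alpha2^{-|v|}$ with fixed $\alpha\in(0,1)$. Define $t_j$ by $P[\,|z|>t_j]=\alpha2^{-j}/k$, so that $t_j^2\asymp1+j+\log k$. Call $v$ {\em large} if $|y_v|>\eps t_{|v|}$ and {\em small} otherwise. A tested vertex is rejected if it is large. The estimate $\hat f$ has coefficient $y_v$ at rejected vertices and $0$ elsewhere.

The signal is random, independent of the noise, and of the following form.

\medskip\noindent
(S)\quad $w_v=\sigma_v(m_v+\xi_v)$, where the $\xi_v$ are independent standard normal, the array $m=(m_v)$ is independent of them, and $E\exp(m_v^2/B^2)\le2$ for all $v$ and some $B$.

\medskip\noindent
In this section $\sigma_v=2^{-\theta|v|}$, where $\theta=s+1/2$ and $s>0$. The $m_v$ may be deterministic or arbitrarily dependent. Thus $f$ is an arbitrary signal of smoothness $s$ plus a Gaussian perturbation of the same smoothness, as in the smoothed analysis of Spielman \& Teng (2004). The variables $w_v/\sigma_v$ are uniformly sub-Gaussian.

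For an array $e=(e_v)$ put
$$
S(e)=\Big(\sum_v e_v^2\,2^{|v|}\one_{I_v}\Big)^{1/2},\qquad
\nm e_p=\|S(e)\|_p\ \ (p<\infty),\qquad
\nm e_\infty=\sum_j2^{j/2}\max_{|v|=j}|e_v|.
$$
We use the standard inequalities (Meyer 1992)
\begin{equation}\label{norm}
c\,\Big(\sum_v2^{|v|(p/2-1)}|e_v|^p\Big)^{1/p}\ \le\ \Big\|\sum_ve_v\psi_v\Big\|_p\ \le\ C\,\nm e_p\qquad(2\le p\le\infty).
\end{equation}
For $p=\infty$ the left side means $c\sup_v2^{|v|/2}|e_v|$. For $p<\infty$ both follow from the Littlewood--Paley equivalence $\|\sum e_v\psi_v\|_p\asymp\|S(e)\|_p$.

Throughout, $\eps\to0$, and $c,C$ are positive constants not depending on $\eps$. Define $\lambda$, $J$, $\ell$ and $\mu_j$ by
$$
\lambda=\eps\sqrt{\log(1/\eps)}=2^{-\theta J},\qquad
\ell=\frac{\theta k\,(J+k/2)}{1+\theta k},\qquad
\mu_j=2^{(1+\theta k)(j-\ell)}=2^{\,j-\theta k(J-j)-\theta k^2/2}.
$$
The signal sinks below the threshold near layer $J\asymp\log(1/\eps)$. The next lemma shows that branches begin to be abandoned near layer $\ell$. Let $A_x$ be the event that the path from $v_0$ to $x$, inclusive, contains at least $k$ small vertices. Let $N_j$ be the number of untested $v$ in layer $j+1$ with $|w_v|\ge\sigma_v$. Put $\gamma=\theta/(2+2\theta)$, so that $\ell\ge2\gamma J$.

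\begin{lemma}\label{count}
The following hold for both versions, uniformly in $1\le k\le J$.
\begin{itemize}
\item[\rm(i)] If $|x|=j\le J$, then $P[A_x\,|\,m]\le C^k2^{-j}\mu_j$.
\item[\rm(ii)] For each $\delta>0$ there is $c_\delta>0$ such that, for $\gamma J+k\le j\le J$,
$$P[N_j<c_\delta^k\mu_j]\le\delta+2/(c_\delta^k\mu_j).$$
\item[\rm(iii)] Let $J'=\lceil J+4\theta^{-1}\log_2J\rceil$. There is a set of signals, of probability tending to one, given any of which the vertices in layers $j>J'$ are large independently, with probabilities at most $(1+o(1))\,\alpha2^{-j}/k$ uniformly in $j$.
\end{itemize}
\end{lemma}

\pf Given $m$, the $y_v$ are independent and normal, with means $\sigma_vm_v$ and variances $\tau_v^2=\sigma_v^2+\eps^2$.

(i) A vertex $v$ in layer $i\le J$ is small with conditional probability at most $\eps t_i/\sigma_v\le C2^{-\theta(J-i)}$. List any $k$ layers of the path from the bottom up as $j-(r-1)-a_r$, where $r=1,\dots,k$ and $a_r\ge0$. A union bound gives
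$$
P[A_x\,|\,m]\le C^k\,2^{-\theta k(J-j)-\theta k(k-1)/2}\Big(\sum_{a\ge0}2^{-\theta a}\Big)^k,
$$
which is the claim.

(ii) From each vertex of layer $j-k+1$ follow the left chain down to layer $j+1$. This gives $2^{j-k+1}$ disjoint chains. Call a chain {\em successful} if its first $k$ vertices are small and its last vertex $v$ has $|w_v|\ge\sigma_v$. By (a), $N_j$ is at least the number of successful chains.

Call a chain {\em regular} if the sum of $m_v^2$ over its first $k$ vertices is at most $2B^2k/\delta$. Since $Em_v^2\le B^2$, two applications of Markov's inequality show that at least half the chains are regular, except with probability $\delta$. Fix such an $m$.

For $v$ in layer $i\in[\gamma J,J]$, the number $h=\eps t_i/\tau_v$ satisfies $c2^{-\theta(J-i)}\le h\le C$. With $\varphi$ the standard normal density,
$$
P[v\mbox{ is small}\,|\,m]\ \ge\ 2h\,\varphi(|m_v|+C)\ \ge\ c\,2^{-\theta(J-i)}e^{-m_v^2}.
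$$
Moreover, for every $v$,
\begin{equation}\label{quarter}
P[\,|w_v|\ge\sigma_v\,|\,m]\ \ge\ P[\,|\xi_v|\ge1]\ >\ 1/4 .
\end{equation}
Multiplying along regular chains, we find that the number of successful chains has conditional mean $\nu\ge2c_\delta^k\mu_j$ for a suitable $c_\delta$. It is a sum of independent indicators, so by Chebyshev's inequality it falls below $\nu/2$ with probability at most $4/\nu$.

(iii) Take the signals with $|w_v|\le\eps/|v|$ for all $|v|>J'$. For $j>J'$ and small $\eps$ we have $\eps2^{\theta j}/j\ge cJ^{7/2}2^{\theta(j-J')}/j\ge j$. The excluded signals therefore have probability at most $\sum_{j>J'}C2^je^{-cj^2}\to0$. For the others, a vertex in layer $j$ is large with probability at most
$$
P[\,|z|>t_j-1/j]\ \le\ e^{(t_j+1)/j}\,P[\,|z|>t_j],
$$
because the normal hazard rate at $t\ge0$ is at most $t+1$. Finally, $t_j\le C\sqrt j$. \epf

Write $X\asymp_P r$ if both $X/r$ and $r/X$ are bounded in probability.

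\begin{theorem}\label{rate}
Assume {\em (S)}, fix $k\ge1$ and $2\le p\le\infty$, and let $\kappa=2sp/(2s+1)$. For both versions of {\em CaD$_k$},
$$
\|\hat f-f\|_p\ \asymp_P\
\begin{cases}
\lambda^{s/\theta} & \mbox{if } k>\kappa,\\
\lambda^{s/\theta}\,(\log n)^{1/p} & \mbox{if } k=\kappa,\\
\lambda^{(s+1/p)/(\theta+1/k)} & \mbox{if } k<\kappa.
\end{cases}
$$
\end{theorem}

\pf Constants may now depend on $k$. We have $J-\ell\asymp J$ and $2^{-\ell}\asymp\lambda^{1/(\theta+1/k)}$. The three rates are thus of order $2^{-sJ}$, $2^{-sJ}J^{1/p}$ and $2^{-\ell(s+1/p)}$. For $p<\infty$ put
\begin{equation}\label{aj}
a_j=\mu_j\,2^{-j(sp+1)}\asymp\lambda^k\,2^{j\theta(k-\kappa)} .
\end{equation}
The $p$-th powers of the three rates are of order $a_J$, $Ja_J$ and $a_\ell$.

\smallskip
{\em Lower bounds.} By (\ref{norm}),
$$
\|\hat f-f\|_p^p\ge c\sum_jN_j2^{-j(sp+1)},\qquad\mbox{and}\qquad \|\hat f-f\|_\infty\ge c2^{-sj}\ \mbox{ if }N_j\ge1 .
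$$
Given $\delta$, Lemma \ref{count}(ii) provides a constant $D$ such that each layer $j\in[\ell+D,J]$ satisfies $N_j\ge c_\delta^k\mu_j$, except with probability $2\delta$. If $k<\kappa$, use $j=\lceil\ell+D\rceil$. If $k>\kappa$, use $j=\lfloor J\rfloor$. If $k=\kappa$, Markov's inequality shows that at least half of these layers satisfy the bound, except with probability $4\delta$. Each of them contributes an amount of order $a_J$.

\smallskip
{\em Upper bounds.} Let $e_v$ be the coefficients of $\hat f-f$. Then
\begin{align}
|e_v|&\le\eps\,(t_{|v|}+|z_v|)&&\mbox{if $v$ is tested},\label{e1}\\
|e_v|&\le|w_v|+\eps|z_v|\,\one\{v\mbox{ is rejected},\ |z_v|>t_{|v|}/2\}&&\mbox{for all }v.\label{e2}
\end{align}
For (\ref{e2}), note that a rejection with $|z_v|\le t_{|v|}/2$ forces $|w_v|\ge\eps|z_v|=|e_v|$. We may therefore bound $|e|$ by a sum of four arrays. On the layers $j\le J$, let $e^{(1)}$ be the right side of (\ref{e1}) and let $e^{(4)}_v=|w_v|\one\{v\mbox{ is untested}\}$. On the layers $j>J$, let $e^{(2)}$ and $e^{(3)}$ be the two terms in (\ref{e2}).

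For $p<\infty$ and any random array $g$, Minkowski's inequality gives
\begin{equation}\label{mink}
(E\nm g_p^p)^{1/p}\le\sum_j2^{j/2}\max_{|v|=j}(E|g_v|^p)^{1/p}.
\end{equation}
Hence $\nm{e^{(1)}}_p$ and $\nm{e^{(2)}}_p$ are $O_P(2^{-sJ})$. For $p=\infty$ they are $O_P(2^{-sJ}\sqrt J)$, since the maximum of $2^j$ uniformly sub-Gaussian variables has mean $O(\sqrt{j+1})$.

By (a), a tested vertex in layer $J'+k+2$ has at least two large ancestors below layer $J'$. By Lemma \ref{count}(iii), such a vertex exists with probability at most $o(1)+C2^{J'}2^{-2J'}\to0$. (The same count at deeper layers shows that the search is almost surely finite.) We may thus restrict $e^{(3)}$ to the layers $J<j\le J'+k+1$. There $2^{j/2}\le2^{J/2}J^C$ and $E|z|^p\one\{|z|>t_j/2\}\le C2^{-cJ}$ for finite $p$. So $\nm{e^{(3)}}_p$ is $o_P(2^{-sJ})$ for $p<\infty$, and $O_P(2^{-sJ}J^C)$ for $p=\infty$. As $J-\ell\asymp J$, the first three arrays are within the claimed rates.

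It remains to treat $e^{(4)}$. By Lemma \ref{count}(i), applied in layer $\lfloor\ell-D\rfloor$, the following holds except with probability $C2^{-D}$:
\begin{equation}\label{noterm}
\mbox{every terminal vertex $x$ has }|x|>\ell-D .
\end{equation}
For $|x|\ge k-1$, let $u(x)$ be the vertex $k-1$ layers above $x$. Let $U(x)$ be $\cV(u(x))$ with the path to $x$ removed. By (a) and (b), each maximal untested subtree $\cV(v)$ is contained in $U(x)$ for some terminal $x$ with $|x|\le|v|+k$. For this $x$ the event $A_x$ occurs. Given $m$, the event $A_x$ is independent of the coefficients in $U(x)$, and
\begin{equation}\label{Ax}
P[A_x\,|\,m]\le C2^{-|x|}\mu_{|x|}.
\end{equation}
This is Lemma \ref{count}(i) for $|x|\le J$, and it is trivial for $|x|>J$ because $k$ is fixed.

Let $p<\infty$. The maximal untested subtrees lie over disjoint intervals. So under (\ref{noterm}), pointwise,
$$
S(e^{(4)})^p\ \le\sum_{\ell-D<|x|\le J+k}\one_{A_x}\,S(w\one_{U(x)})^p .
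$$
The function $S(w\one_{U(x)})$ vanishes off $I_{u(x)}$. At each point of that interval its $p$-th moment is at most $C2^{-|x|sp}$, by Minkowski's inequality. By (\ref{Ax}), the integral of the right side has mean at most $C\sum_{\ell-D<j\le J+k}a_j$. By (\ref{aj}), this sum is of order $a_J$, $Ja_J$ or $a_\ell$ in the three cases.

Let $p=\infty$. A given $v$ in layer $j$ belongs to $U(x)$ for at most $2^{k-1}$ vertices $x$ in any one layer. Hence (\ref{Ax}) gives, for each $r\ge1$,
$$
E\,(e^{(4)}_v/\sigma_v)^r\le C_r\sum_{i\le j+k}2^{-i}\mu_i\le C_r2^{-j}\mu_j,
\qquad\mbox{so}\qquad
E\max_{|v|=j}e_v^{(4)}\le C_r\,2^{-\theta j}\mu_j^{1/r}.
$$
Choose $r=2(1+\theta k)/s$. Under (\ref{noterm}), only layers $j>\ell-D-k$ contribute to $\nm{e^{(4)}}_\infty$. Their total contribution has mean at most $C\sum_{j>\ell-D-k}2^{-sj}2^{s(j-\ell)/2}=O(2^{-s\ell})$. Since $D$ is arbitrary, the proof is complete. \epf

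\noindent{\bf Remarks.} The rate $\lambda^{s/\theta}\asymp(\log n/n)^{s/(2s+1)}$ is the usual one for hard thresholding of all coefficients. Since $\kappa$ increases to $p$ as $s\to\infty$, the least $k$ that attains it for every $s$ is $\lceil p\rceil$. For $p=2$ the mechanism is easy to see. A coefficient of typical size $\sigma\gg\lambda$ is small with probability about $\lambda/\sigma$, and the energy below it is about $\sigma^2$. Stopping after one such accident loses $\lambda\sigma$ on average. Stopping after two loses $\lambda^2$, which is what thresholding may lose at a single coefficient anyway.

\medskip
We next show that these exponents apply far beyond CaD$_k$. A {\em sequential procedure} reads the $y_v$ one at a time. It chooses the next vertex, anywhere in the tree, from the earlier readings and an independent randomization. It stops after finitely many readings, almost surely, and computes $\hat f$ from what it has read. It may know $s$ and $\eps$, and it need not control any testing error. Let $n_u$ be its number of readings in $\cV(u)$. Let $P_u$ be the law obtained by setting all $w_v$ with $v\in\cV(u)$ to zero. Then $E_un_u$ is the average effort spent on an empty branch.

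\begin{theorem}\label{lower}
Let $m\equiv0$, let $k\ge1$ be an integer and $K<k+1$, and let $j$ satisfy $\eps^{-1/(\theta+1/k)}\le2^j\le\eps^{-1/\theta}$. If a sequential procedure has $E_un_u\le K$ for all $u$ in layer $j$, then for $2\le p\le\infty$
$$
P\Big[\,\|\hat f-f\|_p\ge c\,(\eps2^{\theta j})^{k/p}\,2^{-sj}\Big]\ \ge\ c,
$$
where $c>0$ depends only on $k,K,s,p$ and the basis.
\end{theorem}

\pf We use the second moment of an averaged likelihood ratio, as is customary in minimax testing (Ingster \& Suslina 2003). Under $P$ the $y_v$ are independent $N(0,\tau_v^2)$. For $|u|=j$ let
$$
L_u=\prod_{v\in\cV(u),\ v\ {\rm read}}\frac{\eps^{-1}\varphi(y_v/\eps)}{\tau_v^{-1}\varphi(y_v/\tau_v)}
$$
be the likelihood ratio of $P_u$ to $P$ for the record of the procedure. Each factor is at most $\tau_v/\eps\le\sqrt2\,\sigma_u/\eps$. So on $F_u=\{n_u\le k\}$,
$$
L_u\le R:=(\sqrt2\,2^{-\theta j}/\eps)^k\le2^{k/2}\,2^j .
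$$
By Markov's inequality, $E\,L_u\one_{F_u}=P_u[F_u]\ge\eta:=1-K/(k+1)$. For $u\ne u'$ the subtrees are disjoint. Hence $L_uL_{u'}$ is the stopped value of a nonnegative martingale with mean one, and $E\,L_uL_{u'}\le1$. The average $Y=2^{-j}\sum_{|u|=j}L_u\one_{F_u}$ therefore satisfies
$$
EY\ge\eta,\qquad EY^2\le1+2^{-j}R\le1+2^{k/2}.
$$
By the Paley--Zygmund inequality, $Y\ge\eta/2$ with probability at least $c$. In that case the number $H$ of events $F_u$ that occur is at least $\eta2^j/(2R)>0$.

For each such $u$ choose the first unread vertex $v$ on the left chain from $u$. It has $|v|\le j+k$. Given the record, $w_v$ is still $N(0,\sigma_v^2)$, so its estimate errs by at least $\sigma_v$ with conditional probability above $1/4$. The number of these errors is at most $H$ and has conditional mean at least $H/4$. It is thus at least $H/8$ with conditional probability at least $1/7$. Then (\ref{norm}) gives $\|\hat f-f\|_p^p\ge cH2^{-j(sp+1)}\ge cR^{-1}2^{-jsp}$ for $p<\infty$, and $\|\hat f-f\|_\infty\ge c2^{-sj}$. \epf

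\begin{corollary}\label{opt}
Let $m\equiv0$ and $k<K<k+1$. Consider the sequential procedures with $E_un_u\le K$ for all $u$ below some layer that does not depend on $\eps$. Put
$$
\beta=\min\Big\{\frac s\theta,\ \frac{s+1/p}{\theta+1/k}\Big\}.
$$
Each of these procedures has $L^p$ error at least $c\eps^\beta$ with probability at least $c$, for small $\eps$. Lean {\em CaD$_k$} is one of them, and it attains $\eps^\beta$ up to a power of $\log n$.
\end{corollary}

\pf For the lower bound, apply Theorem \ref{lower} with the smallest and the largest admissible $j$. The upper bound is Theorem \ref{rate}. It remains to bound $E_un_u$ for lean CaD$_k$.

Let $r_u$ be the number of rejections in $\cV(u)$. By (a), a tested vertex of $\cV(u)$ lies in its top $k$ layers or at most $k$ layers below one of these rejections. So $n_u\le2^k+2^{k+1}r_u$. By (c), $E_ur_u\le2^{-|u|}E_un_u$. Both inequalities hold for counts truncated at any depth, whence $E_un_u\le2^{k+1}$ for $|u|\ge k+2$. If $r_u=0$, only the left chain is tested and $n_u\le k$. Thus $n_u\le k+2^{k+2}r_u$ in all cases, and $E_un_u\le k+O(2^{-|u|})$. \epf

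\noindent{\bf Remarks.} Theorem \ref{lower} also settles whether CaD can be repaired at low resolution. Take $p=2$ and $s>1/2$. Allow any modification above an admissible layer $j$. From layer $j$ on, suppose that the search stops at the first acceptance, with any levels not exceeding $1/5$. Then $E_un_u\le\sum_i(2/5)^i<2$, so the squared error is at least $c\,\eps\,2^{-j(s-1/2)}$ with probability at least $c$. This is within logarithms of $\eps^{2s/\theta}$ only if $2^j$ is within logarithms of $\eps^{-1/\theta}$. The modification would have to cover essentially all layers in which the signal exceeds the noise.

\medskip
In uniform loss no fixed $k$ attains the usual rate. The following result shows how fast $k$ has to grow.

\begin{theorem}\label{grow}
Assume {\em (S)}, let $k=k(\eps)\in[1,J]$, and put $\Delta=(J-\theta k^2/2)_+/(1+\theta k)$. There is a constant $C$ such that {\em CaD$_k$} (not the lean version) satisfies
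$$
J^{-C}\ \le\ \frac{\|\hat f-f\|_\infty}{\lambda^{s/\theta}\,2^{s\Delta}}\ \le\ J^C
$$
with probability at least $1-\alpha-o(1)$. The factor $2^{s\Delta}$ is bounded by a power of $\log n$ if and only if $k\ge k^*-O(\log\log n)$, where
$$
k^*=\sqrt{2J/\theta}\ \sim\ \frac{2\sqrt{\log_2n}}{2s+1}.
$$
\end{theorem}

\pf Note that $J-\Delta=\min(\ell,J)$, so the denominator equals $2^{-s(J-\Delta)}$.

For the upper bound let $j=\lfloor J-\Delta-\log_2J\rfloor$. By Lemma \ref{count}(i), some $A_x$ with $|x|=j$ occurs with probability at most $(CJ^{-\theta})^k\to0$. Otherwise all vertices down to layer $j$ are tested. Next, if there is a rejection below layer $J'$, then by (a) there is one in the layers $J'+1,\dots,J'+k$. By Lemma \ref{count}(iii) this has probability at most $\alpha+o(1)$. Outside these two events, use (\ref{e1}) down to layer $j$ and (\ref{e2}) below it. This gives
$$
\nm e_\infty\le\sum_{i\le J'}2^{i/2}\eps\Big(t_i+\max_{|v|=i}|z_v|\Big)+\sum_{i>j}2^{i/2}\max_{|v|=i}|w_v| .
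$$
The right side has mean at most $J^C2^{-s(J-\Delta)}$. Now apply Markov's inequality with a larger $C$.

For the lower bound suppose first that $\Delta>\log_2J$. Then $k<k^*\le\gamma J$, and Lemma \ref{count}(ii) applies to $j=\lceil\ell+\frac12\log_2J\rceil$. For every $\delta$ we have $c_\delta^k\mu_j\ge(c_\delta J^{\theta/2})^k\to\infty$. So $N_j\ge1$ with probability tending to one, and the error is then at least $c2^{-sj}$, as required.

Suppose now that $\Delta\le\log_2J$, and consider layer $J'+1$. By (\ref{quarter}), the number of its vertices with $|w_v|\ge\sigma_v$ tends to infinity in probability. By Lemma \ref{count}(iii), the number of its large vertices is $O_P(1)$. So with probability tending to one, some coefficient with $|w_v|\ge\sigma_v$ in this layer is estimated by zero. The error is then at least $c2^{-sJ'}\ge J^{-C}2^{-s(J-\Delta)}$.

Finally, $\Delta=(k^*-k)_+\cdot\theta(k^*+k)/(2+2\theta k)$. The second factor is bounded away from zero for $k\le k^*$, and bounded above for $k\ge k^*/2$. This gives the last assertion. \epf

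\section{Two applications}

\noindent{\bf Gaussian processes.}
Let $f$ be a centered stationary Gaussian process on the circle, with integral zero, whose Fourier coefficients have variances $\asymp|\nu|^{-2\theta}$ for $\nu\ne0$. Examples, after subtracting their averages, are the periodic Mat\'ern processes and the Brownian bridge ($s=1/2$). Take wavelets of class $C^r$ for an integer $r>\theta$. The wavelet characterization of the Sobolev space $H^{-\theta}$ (Meyer 1992) gives, for finite sums,
$$
{\rm Var}\Big(\sum b_vw_v\Big)\ \asymp\ \Big\|\sum b_v\psi_v\Big\|_{H^{-\theta}}^2\ \asymp\ \sum b_v^2\,2^{-2\theta|v|}.
$$
The covariance of $(2^{\theta|v|}w_v)$ thus has bounded diagonal and dominates a positive multiple of the identity. Splitting off that multiple shows that a constant multiple of $f$ satisfies (S) in distribution. By Theorem \ref{rate}, the original CaD has
$$
\|\hat f-f\|_2^2\ \asymp_P\
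\begin{cases}
(\log n/n)^{2s/(2s+1)} & \mbox{if } s<1/2,\\
(\log n)^{3/2}\,n^{-1/2} & \mbox{if } s=1/2,\\
(\log n/n)^{(2s+1)/(2s+3)} & \mbox{if } s>1/2,
\end{cases}
$$
while CaD$_2$ has the first of these rates for every $s$. Brownian paths lie exactly on the boundary. The uniform error of CaD has order $(\log n/n)^{s/(2s+3)}$ for all $s$, which is the rate usually met with for functions of three variables.

\medskip\noindent{\bf Signals of varying regularity.}
Keep (S), but let the $\sigma_v\ge0$ be any square summable numbers with $\sigma_{v'}\le\rho\,\sigma_v$ for all $v'\in d(v)$, where $\rho<1$. The smoothness may now change from place to place, and whole subtrees may be empty. We also allow the constant threshold $t_j\equiv3$, which gives up control of the familywise error.

\begin{proposition}
Use {\em CaD$_2$} with the thresholds of Section 3 or with $t_j\equiv3$. Put $Q=\sum_v\min(\sigma_v^2,\eps^2t_{|v|}^2)$. Then
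$$
E\|\hat f-f\|_2^2\le C(\eps^2+Q),\qquad E\,\#\{\mbox{tested vertices}\}\le C(1+Q/\eps^2),
$$
where $C$ depends only on $\rho$, $B$ and $\alpha$.
\end{proposition}

\pf Let $\sigma_v>0$. Given $m$, the ancestor $i$ layers above $v$ is small with probability at most $\rho^i\eps t_{|v|}/\sigma_v$. If $v$ is untested, two of its ancestors are small. Given $m$, this has probability at most $\min\{1,C\eps^2t_{|v|}^2/\sigma_v^2\}$ and is independent of $w_v$. The untested vertices therefore contribute at most $CQ$ to the risk.

By (\ref{e1}) and (c), the tested vertices contribute at most $C\eps^2T$, where $T=\sum_vt_{|v|}^2P[v\mbox{ is tested}]$. Both claims follow once we show $T\le C(1+Q/\eps^2)$.

Each tested vertex below layer 1 is one of the six children and grandchildren of a rejected vertex. By (c),
$$
P[v\mbox{ is rejected}]\le P[\,|w_v|>\eps t_{|v|}/2]+P[v\mbox{ is tested}]\;P[\,|z|>t_{|v|}/2].
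$$
Apply Chebyshev's inequality to the first term and use $t_{j+2}\le Ct_j$. This gives
$$
T\le C+CQ/\eps^2+\sum_vq_{|v|}\,t_{|v|}^2P[v\mbox{ is tested}],\qquad
q_j=6\,(t_{j+2}/t_j)^2\,P[\,|z|>t_j/2].
$$
The inequality also holds with both sums truncated at any depth. For $t_j\equiv3$ we have $q_j<0.81$. For the other thresholds $q_j\to0$, so $q_j<0.81$ outside finitely many layers, which contribute $O(1)$. Absorb the last sum into the left side and let the depth tend to infinity. \epf

For $m\equiv0$, the best estimator that knows all $\sigma_v$ and reads all $y_v$ has risk $\sum\sigma_v^2\eps^2/(\sigma_v^2+\eps^2)\ge\frac12\sum\min(\sigma_v^2,\eps^2)$. The rule with $t_j\equiv3$ matches this up to a constant factor and a term of order $\eps^2$, with no logarithmic loss and no knowledge of the $\sigma_v$. For $\sigma_v=2^{-\theta|v|}$ it reads only $O(n^{1/(2s+1)})$ coefficients on average.

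\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \leftmargin 7mm \itemindent -7mm}

\item {\sc Abramovich, F.~\& Benjamini, Y.}~(1995). Thresholding of wavelet coefficients as multiple hypotheses testing procedure. In {\em Wavelets and Statistics}, Lect.~Notes Statist.~{\bf 103}, 5--14. New York: Springer.

\item {\sc Autin, F.}~(2008). On the performances of a new thresholding procedure using tree structure. {\em Electron.~J.~Statist.} {\bf 2}, 412--431.

\item {\sc Binev, P.~\& DeVore, R.}~(2004). Fast computation in adaptive tree approximation. {\em Numer.~Math.} {\bf 97}, 193--217.

\item {\sc Blanchard, G., Hoffmann, M.~\& Rei\ss, M.}~(2018). Early stopping for statistical inverse problems via truncated SVD estimation. {\em Electron.~J.~Statist.} {\bf 12}, 3204--3231.

\item {\sc Bowers, J., Kim, D.~\& Chen, N.}~(2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068.

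\item {\sc Donoho, D.~L.}~(1997). CART and best-ortho-basis: a connection. {\em Ann.~Statist.} {\bf 25}, 1870--1911.

\item {\sc Donoho, D.~L.~\& Johnstone, I.~M.}~(1994). Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika} {\bf 81}, 425--455.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.}~(2009). Multiple testing via successive subdivision. arXiv:0902.2296.

\item {\sc Goeman, J.~J.~\& Solari, A.}~(2010). The sequential rejection principle of familywise error control. {\em Ann.~Statist.} {\bf 38}, 3782--3810.

\item {\sc Heinrich, S.~P., Bach, M.~\& Kornmeier, J.}~(2008). Conquer and Divide: A novel approach to spatiotemporal significance testing that accounts for alpha error inflation. {\em Neuroimage} {\bf 41}, Suppl.~1, S159.

\item {\sc Hommel, G.~\& Kropf, S.}~(2005). Tests for differentiation in gene expression using a data-driven order or weights for hypotheses. {\em Biom.~J.} {\bf 47}, 554--562.

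\item {\sc Ingster, Yu.~I.~\& Suslina, I.~A.}~(2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} New York: Springer.

\item {\sc Kim, J.~\& Ro\v ckov\'a, V.}~(2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

\item {\sc Meinshausen, N.}~(2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf 95}, 265--278.

\item {\sc Meyer, Y.}~(1992). {\em Wavelets and Operators.} Cambridge: Cambridge University Press.

\item {\sc Miftachov, R.~\& Rei\ss, M.}~(2025). Early stopping for regression trees. arXiv:2502.04709.

\item {\sc Spielman, D.~A.~\& Teng, S.-H.}~(2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. {\em J.~ACM} {\bf 51}, 385--463.

\end{list}

\end{document}
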